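# The Loading Problem for Integer Weight ReLU Networks is Undecidable With Four Nodes and Decidable With Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiklicky proved that the loading problem is unsolvable for higher order neural networks with integer weights. We show that ordinary rectifier (ReLU) and linear nodes suffice, and we determine exactly how many are needed. For feed forward networks with integer weights the problem is unsolvable with four nodes, inputs not counted, even for Boolean learning tasks. With at most three nodes it is solvable, for any wiring, any number of inputs and any rational task. We also prove unsolvability for integer weights in a fixed, fully connected network with two hidden rectifiers and three rectifier outputs.

## 1 Introduction

Feed forward networks can approximate very general functions [14], but finding suitable weights is hard. Judd [16] showed that this "loading problem" is NP complete, and Blum and Rivest [4] showed that three threshold nodes are enough for this. Wiklicky [25, 26] went from hardness to unsolvability by encoding diophantine equations in networks with integer weights. His networks use higher order units, one product unit for each term of the equation.

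Later work has mostly concerned real weights. Training is then complete for the existential theory of the reals, both for linear networks [1] and for fully connected rectifier networks [3]. These reductions encode polynomial equations without product units, but the number of nodes grows with the instance, and the problems are solvable. For a fixed architecture with one rectifier output they are even solvable in polynomial time [19]. Unsolvability with real weights is known when the sine function is allowed as an activation [13].

Here we locate the exact point at which the loading of feed forward rectifier networks with integer weights becomes unsolvable. Four nodes give an unsolvable problem (Theorem 1) and three nodes never do (Theorem 3). In fully connected networks with one hidden layer and rectifier outputs, two hidden nodes give an unsolvable problem and one does not (Theorem 2). We know of no earlier determination of either threshold. The four-node construction also extends to rational weights, where recent preprints on Hilbert's tenth problem [20, 23] then give unsolvability with 29 nodes.

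## 2 The Loading Problem

We use Judd's setting [16], as [25] does, with first order node functions. Write $u^+=\max(u,0)$ and $\mathbb N=\{0,1,2,\dots\}$.

**Definition 1** *An architecture is a finite directed acyclic graph whose vertices are divided into inputs and nodes, with no edge entering an input. Each node is declared to be linear or a rectifier, and some nodes are declared to be outputs.*

**Definition 2** *A configuration assigns a weight to every edge and a bias to every node. The activation $u$ of a node is its bias plus the weighted sum of its incoming signals. Its value is $u$ if it is linear and $u^+$ if it is a rectifier.*

Weights and biases are integers unless stated otherwise, and none is preset. As in [4, 16, 25], inputs do not count as nodes.

A *task* is a finite list of *items* $x\mapsto y$. Here $x$ is a rational input pattern and $y$ gives a rational target for every output. The task is *Boolean* if all these numbers are 0 or 1. We identify an input with its unit vector, so a pattern is written as a linear combination of inputs.

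**Decision Problem 1** ***Loading Problem***
INSTANCE: An architecture and a task.
QUESTION: Does some configuration produce all the targets of the task?

## 3 Hilbert's Tenth Problem With Two Multipliers

A small network has few edges between nodes, so it can multiply by only a few different unknown numbers. We need a reference problem with the same restriction.

**Definition 3** *A $k$-system is a finite set of equations in nonnegative unknowns $z_1,\dots,z_n$ and nonnegative unknown multipliers $s_1,\dots,s_k$, each of one of the forms*
$$z_j=1,\qquad z_j+z_l=z_r\quad(j\ne l),\qquad z_l=s_iz_j .$$

Any equation that is linear in the $z_j$, with coefficients in $\mathbb Z[s_1,\dots,s_k]$, can be written as a $k$-system. Move negative terms to the other side and introduce an unknown for every partial product and partial sum. An equation $z_j+z_l=z_l$ provides a zero, and adding zero copies an unknown. Over $\mathbb N$, slack unknowns also give inequalities.

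The Davis–Putnam–Robinson–Matiyasevich theorem [9, 18] says that every recursively enumerable set $S\subseteq\mathbb N$ is the set of first coordinates of the zeros in $\mathbb N^r$ of some integer polynomial. Glivický and Pudlák [12] and Bogart, Goodrick, Nguyen and Woods [5, Section 3] showed how to pack many multiplications into two. The next lemma applies their device.

**Lemma 1** *For every recursively enumerable $S\subseteq\mathbb N$ there is a 2-system whose solutions in $\mathbb N$ give $z_1$ exactly the values in $S$. In each of these solutions $s_1,s_2\ge2$, and $z_j\geq1$ whenever an equation $z_l=s_iz_j$ occurs.*

*Proof.* By naming subterms, describe $S$ as the set of values of $x_1$ in the solutions $x\in\mathbb N^r$ of a system of linear equations and equations $x_l=x_ix_j$. We may assume that one equation is $x_r=1$. For all $i,j$ add the conditions
$$x_j<s_1,\qquad u_{ij}<s_1^2,\qquad s_2=\sum_{j=1}^r x_js_1^{2j},\qquad s_2x_i=\sum_{j=1}^r u_{ij}s_1^{2j}.$$
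Any $x$ can be extended to satisfy them by taking $s_1$ large. They force $s_1,s_2\ge2$. They also force $u_{ij}=x_ix_j$, by uniqueness of digits in base $s_1^2$. So we may replace each product $x_ix_j$ by $u_{ij}$ and rewrite everything as a 2-system with $z_1=x_1$. Finally, using further unknowns, replace each equation $z_l=s_iz_j$ by $z_l+s_i\cdot1=s_i(z_j+1)$. ∎

## 4 Networks With Four Nodes

We turn a $k$-system, $k\ge1$, into an architecture with $k+2$ nodes. As in [25] and [1], unknowns are stored in the weights of separate inputs, and extra items force other weights to take prescribed values. In our construction all equations share the same nodes.

- There are rectifiers $v_0,\dots,v_k$ and one linear output $o$.
- There are edges $v_0\to v_i$ for $i\geq1$ and $v_i\to o$ for $i\geq0$.
- The inputs $e_i,e_i',\bar e_i,x_{i1},\dots,x_{in}$ are connected only to $v_i$. The inputs $m,m_1,\dots,m_n$ are connected only to $o$.

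The task is Boolean and has five groups of items.

1. $0\mapsto0$ and $e_1+m\mapsto0$.
2. For every $i\ge0$:
$$e_i\mapsto1,\quad e_i'\mapsto1,\quad \bar e_i\mapsto0,\quad e_i+\bar e_i\mapsto0,\quad e_i+e_i'+m\mapsto1 .$$
3. For each of the five items $x\mapsto y$ of group 2 with index $0$, and every $i\ge1$: $\;x+\bar e_i\mapsto y$.
4. For all $i,j$: $\;x_{ij}+m_j\mapsto0$.
5. One item for each equation of the system, as follows.

| Equation | Item |
|---|---|
| $z_j=1$ | $x_{1j}\mapsto1$ |
| $z_j+z_l=z_r$ | $m_j+m_l+x_{1r}\mapsto0$ |
| $z_l=s_iz_j$ | $x_{0j}+m_j+x_{il}+e_i\mapsto1$ |

**Lemma 2** *Let the weights, biases and unknowns all range over $\mathbb Z$, or all over $\mathbb Q$. Then the outputs on the pattern $x_{11}$ of the configurations realizing this task are exactly the values of $z_1$ in the nonnegative solutions of the $k$-system.*

*Proof.* Write $w(x)$ for the weight of the input $x$, write $c_i$ for the weight of $v_i\to o$, and write $-s_i$ for the weight of $v_0\to v_i$.

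Given a solution, use its multipliers as the $s_i$, set all biases to zero, and put
$$c_i=w(e_i)=w(e_i')=1,\quad w(\bar e_i)=w(m)=-1,\quad w(x_{ij})=z_j,\quad w(m_j)=-z_j .$$
Substitution shows that every item is realized and that $x_{11}$ produces $z_1$.

Conversely, let a configuration realize the task. Group 1 gives $w(m)=-1$. Fix $i\ge1$. On the pattern $0$ and on the five patterns of group 2 with index $i$, every rectifier other than $v_i$ has a constant value. Let $b$ be the activation of $v_i$ on the pattern $0$, and put
$$\varphi(u)=c_i\big((b+u)^+-b^+\big).$$
If $w,w',\bar w$ are the weights of $e_i,e_i',\bar e_i$, the five items say
$$\varphi(w)=\varphi(w')=1,\qquad\varphi(\bar w)=\varphi(w+\bar w)=0,\qquad\varphi(w+w')=2 .$$
Hence $c_i\ne0$ and $\bar w\ne0$. Then $(b+\bar w)^+=b^+$ forces $b\le0$, so $c_i(b+w)^+=1$.

Over $\mathbb Z$ this gives $c_i=1$. Over $\mathbb Q$ it gives $c_i>0$. In that case multiply the bias and incoming weights of the node by $c_i$ and divide its outgoing weights by $c_i$. This preserves the behaviour of the network and makes $c_i=1$. Now $b+w=b+w'=1$ and $b+w+w'=2$, so $b=0$ and $w=1$.

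In group 3, adding $\bar e_i$ shifts the activation of $v_i$ by a nonzero amount and affects no other rectifier. The output does not change, so $v_i$ has value zero on the five patterns of group 2 with index $0$. It also has value zero on the pattern $0$. Thus $v_0$ is the only rectifier that varies on these six patterns, and the argument just given applies to it.

We obtain $c_0=w(e_0)=1$, and $v_0$ has bias zero. It follows that all biases are zero. Since $v_i$ has value zero on $e_0$ for $i\geq 1$, we also have $s_i\ge0$.

Put $z_j=-w(m_j)$. Group 4 now says that $z_j=w(x_{ij})^+$ for every $i$. In particular $z_j\ge0$, and $x_{11}$ produces $z_1$. The first two kinds of items in group 5 state their equations directly. The third kind says
$$\big(w(x_{il})+1-s_iz_j\big)^+=1 .$$
Thus $w(x_{il})=s_iz_j\ge0$, and so $z_l=s_iz_j$. ∎

**Theorem 1** *The loading problem with integer weights is unsolvable for networks with three hidden rectifiers and one linear output. This holds under either of the following restrictions.*

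*(a) The task is Boolean.*

*(b) The architecture and the whole task are fixed, except for a single target $a\in\mathbb N$.*

*Proof.* Take a recursively enumerable, nonrecursive set $S$ and its 2-system from Lemma 1. For (a), add equations expressing $z_1=a$ and apply Lemma 2. For (b), apply Lemma 2 first and then add the item $x_{11}\mapsto a$. In both cases the task is realizable exactly when $a\in S$. ∎

The problem remains unsolvable with a rectifier as output. It suffices to raise every target by one, since a positive target prescribes the activation exactly. Also, all outputs on these patterns are integers, so allowing an error smaller than one changes nothing.

## 5 Fully Connected Networks and Rational Weights

One may object that the wiring above was chosen to suit the reduction. We therefore turn to layered networks, in which every input feeds every hidden node, every hidden node feeds every output, and there are no other edges. All nodes are rectifiers.

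Take two hidden nodes, three outputs, and a 2-system from Lemma 1. The inputs are $p_i,e_i,x_{i1},\dots,x_{in}$ for $i=1,2$. The *mirror image* of an item is obtained by exchanging the two values of $i$ and exchanging the last two targets. The task contains the following items, for all $j$, together with their mirror images.

| Patterns | Target |
|---|---|
| $p_1,\quad p_1-e_2,\quad p_1-x_{2j}$ | $(2,2,0)$ |
| $p_1+e_1,\quad p_1+e_1-e_2$ | $(1,3,0)$ |
| $p_1-e_1$ | $(3,1,0)$ |
| $p_1+e_2$ | $(1,0,0)$ |
| $p_1-x_{1j}-e_1+x_{2j}+e_2$ | $(2,0,0)$ |

It also contains one item for each equation.

| Equation | Item |
|---|---|
| $z_j=1$ | $p_1+x_{1j}-e_1\mapsto(2,2,0)$ |
| $z_j+z_l=z_r$ | $p_1+x_{1j}+x_{1l}-x_{1r}\mapsto(2,2,0)$ |
| $z_l=s_1z_j$ | $p_1+x_{1l}+x_{2j}\mapsto(0,2,0)$ |
| $z_l=s_2z_j$ | $p_2+x_{2l}+x_{1j}\mapsto(0,0,2)$ |

The last item is $p_1+x_{11}-ae_1\mapsto(2,2,0)$, which is to express $z_1=a$.

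**Theorem 2** *There is a fixed, fully connected layered network with two hidden rectifiers and three rectifier outputs whose loading problem with integer weights is unsolvable. For layered networks with one hidden rectifier and any number of inputs and rectifier outputs, the problem is solvable.*

*Proof.* We show that the task is realizable exactly when $a\in S$.

Given a solution with $z_1=a$, choose a large integer $M$. Give the hidden nodes bias zero. Give $p_i,e_i,x_{ij}$ the weights $M,1,z_j$ to hidden node $i$, and weight zero to the other hidden node. In terms of the hidden values $h=(h_1,h_2)$, let the output activations be
$$g_1=2+M-h_1-h_2,\quad g_2=2-M+h_1-s_1h_2,\quad g_3=2-M+h_2-s_2h_1. \tag{1}$$
All positive targets are met by substitution. The zero targets are met because $M$ is large, $s_1,s_2\ge2$, and $z_j\geq1$ in every equation $z_l=s_iz_j$.

Conversely, let a configuration realize the task. Write $h(x)$ for the hidden values on a pattern $x$. The output activations $g_1,g_2,g_3$ are affine functions of $h$. The function $g_1$ is not constant, and it agrees at $h(p_1+e_1)$ and $h(p_1+e_2)$, where $g_2$ differs. So the linear parts of $g_1$ and $g_2$ are independent, and a target whose first two entries are positive determines $h$. Therefore
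$$h(p_1-e_2)=h(p_1)\ne h(p_1+e_1)=h(p_1+e_1-e_2).$$

A hidden node with nonzero weight from $e_2$ must thus vanish on both $p_1$ and $p_1+e_1$. There is such a node, because $h(p_1+e_2)\ne h(p_1)$. The other hidden node must distinguish $p_1$ from $p_1+e_1$, so it has weight zero from $e_2$ and nonzero weight from $e_1$. Together with the mirror argument, this lets us number the hidden nodes so that $e_i$ affects only node $i$. Call its weight $w_i$.

Node 2 vanishes on $p_1$ but not on $p_1+e_2$, so $w_2>0$. Likewise $w_1>0$. Since $h(p_1-e_1)\ne h(p_1)$, the number $M_1=h_1(p_1)$ is positive. Passing from $p_1$ to $p_1+e_1$ therefore raises $h_1$ by $w_1$. It changes $g_1$ by $-1$ and $g_2$ by $1$. By integrality $w_1=1$, and $h_1$ has coefficients $-1$ and $1$ in $g_1$ and $g_2$. The mirror statements hold for $w_2$ and $M_2=h_2(p_2)$.

The activation of node 2 on $p_1$ is a nonpositive integer that becomes positive on adding $1$, so it is zero. Hence the hidden activations are $(M_1,0)$ on $p_1$, and likewise $(0,M_2)$ on $p_2$. As $g_1=2$ on both, $M_1=M_2=:M$. This establishes (1) for some integers $s_1,s_2$. The item for $p_1+e_2$ and its mirror image give $s_1,s_2\ge2$.

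The item for $p_1-x_{2j}$ forces $h=(M,0)$, so $x_{2j}$ has weights $(0,z_j')$ with $z_j'\ge0$. Likewise $x_{1j}$ has weights $(z_j,0)$ with $z_j\ge0$. The last row of the first table gives
$$(M-z_j-1)^++z_j'+1=M,$$
so $z_j'\le z_j$. Its mirror image gives $z_j\le z_j'$. By (1), the remaining items now imply the equations of the system and $z_1=a$.

For the second assertion, we may assume that no target is negative. Let $D$ be a common denominator of the task and $Y$ its largest target. The hidden value $h$ always lies in $D^{-1}\mathbb Z$. An output whose targets are all zero can be given weight and bias zero.

Suppose another output has a weight $c$ with $|c|>D(Y+1)$. All items on which its target is positive then have the same hidden value $h^*$. Replace $c$ by $c'=c-D\operatorname{sgn}c$, and add the integer $(c-c')h^*$ to the bias. This preserves the positive targets. On an item with target zero we had $c(h-h^*)<0$, so $c'(h-h^*)<-Y$, and this target is preserved too.

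Hence only finitely many output weights need to be tried. For each choice, the task is a Boolean combination of linear inequalities in the remaining integer unknowns, which is decidable. ∎

A second objection concerns the restriction to integers. With real weights the problem is solvable by Tarski's theorem [24]. For rational weights we have the following.

**Corollary 1** *Deciding whether an integer polynomial in $k$ variables has a rational zero reduces to loading Boolean tasks into networks of $k+2$ nodes with rational weights.*

*Proof.* A polynomial $P$ has a rational zero exactly when the product of all polynomials $P(\pm s_1,\dots,\pm s_k)$ has a nonnegative rational zero. Write this equation as a $k$-system and apply Lemma 2. ∎

Building on [20], the preprint [23, Theorem 1.1] shows that the first problem is unsolvable for $k=27$. Given that result, 29 nodes suffice for rational weights. Nothing else in this paper depends on these two preprints.

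## 6 Networks With Three Nodes

It remains to show that the fourth node is necessary. Three nodes lead to a problem with a single multiplier, which is however a rational number.

**Decision Problem 2** ***One Rational Parameter***
INSTANCE: A matrix $A(\lambda)$ with $n$ columns and a vector $b(\lambda)$, with entries in $\mathbb Q[\lambda]$.
QUESTION: Are there $\lambda\in\mathbb Q$ and $z\in\mathbb N^n$ with $A(\lambda)z=b(\lambda)$?

**Proposition 1** *Decision Problem 2 is solvable.*

**Theorem 3** *The loading problem with integer weights is solvable for architectures with at most three nodes, each linear or a rectifier. The wiring, the set of outputs and the number of inputs may be part of the instance.*

*Proof of Theorem 3.* Order the nodes $v_1,v_2,v_3$ along the edges. Let $\alpha,\beta,\gamma$ be the weights of $v_1\to v_2$, $v_1\to v_3$ and $v_2\to v_3$. A missing edge has weight zero.

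If $v_2$ is an output, its values are prescribed, so its contribution to $v_3$ is linear in $\gamma$. Otherwise we multiply its bias and incoming weights by $|\gamma|$ and replace $\gamma$ by its sign, as in [8]. So in this case we may fix $\gamma\in\{-1,0,1\}$.

The only products of unknowns that remain are those of $\alpha$ and $\beta$ with the values of $v_1$. If $v_1$ is an output, these too are linear. The task is then a formula of Presburger arithmetic, which is decidable.

Otherwise fix the signs of $\alpha$ and $\beta$. Let $w$ be the vector consisting of the bias and incoming weights of $v_1$, and put $X=|\alpha|w$ and $Y=|\beta|w$. By positive homogeneity of the node function, the task is a Presburger condition on $X$, $Y$ and the other weights and biases. If $\alpha\beta=0$, at most one of $X,Y$ occurs. It is then an arbitrary integer vector, and we are done.

If $\alpha\beta\ne0$, the possible pairs $(X,Y)$ are exactly the integer pairs with $Y=\lambda X$ for a positive rational $\lambda$. Indeed, for $\lambda=p/q$ in lowest terms, such a pair is $(qw,pw)$ with $w$ integral. Positivity of $\lambda$ can be replaced by the Presburger condition that $X$ and $Y$ have the same sign in each coordinate.

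Project away the other unknowns. By [11], a Presburger definable set is effectively a finite union of images of sets $\mathbb N^n$ under integer affine maps. For each such map $z\mapsto(X(z),Y(z))$, the equation $Y(z)=\lambda X(z)$ is an instance of Decision Problem 2. ∎

The rest of this section proves Proposition 1. Problems of this kind with one *integer* parameter are treated in [6, 15]. A rational parameter consists of two integers, and it brings in Thue and Pell equations. Our last step adapts Lenstra's method for integer programming [17] to a field of rational functions. Related parametric lattice reduction appears in [7].

**Preparation.** Let $K=\mathbb Q(\lambda)$. Let $W\subseteq K^n$ be the solution set of the system over $K$, let $L$ be the kernel of $A$ over $K$, and put $r=\dim W$, with $r=-1$ if $W$ is empty.

We use induction on $n$ and, for fixed $n$, on $r$. A *subproblem* is obtained either by fixing one $z_i$ to a natural number, or by adding a linear equation over $K$, with denominators cleared, that does not hold on all of $W$. Subproblems are decidable by induction, and their solutions solve the original problem. Any single value of $\lambda$ can be tested by integer programming. It is therefore enough either to show that a solution exists, or to reduce the question to finitely many subproblems and finitely many values of $\lambda$.

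If $W$ is empty, some minor of $(A\,|\,b)$ of order $\operatorname{rank}A+1$ is a nonzero polynomial, and only its roots need to be tested. If $W=K^n$, the answer is yes. Otherwise choose $n-r$ independent rows of $A$. Call a real $\lambda$ *regular* if these rows stay independent at $\lambda$, and test the finitely many nonregular rational values separately. At a regular $\lambda$ the chosen equations imply the others. We work with the chosen equations, and write $W_\lambda\subseteq\mathbb R^n$ for their solution set.

**Step 1: integer points.** Write $\lambda=p/q$ with $p,q$ coprime. After clearing denominators, the entries of $(A\,|\,b)$ are integer forms in $p,q$ of a common degree.

An integer system of full row rank has an integer solution exactly when the gcd of the maximal minors of its matrix divides all maximal minors of the augmented matrix. This holds because the gcd of the maximal minors is the index of the lattice spanned by the columns [22, Chapter 4].

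Divide the maximal minors of $(A\,|\,b)$ by their gcd in $\mathbb Z[p,q]$. This gives forms $D_1,\dots,D_t$ of equal degree, where $D_1,\dots,D_s$ come from $A$. Let $F=\gcd(D_1,\dots,D_s)$, and write $D_i=FE_i$ for $i\le s$. Call a coprime pair $(p,q)$ *admissible* if
$$F(p,q)\cdot\gcd_{i\le s}E_i(p,q)\quad\text{divides}\quad D_j(p,q)\quad\text{for all }j.$$
For regular $\lambda$, this says exactly that $W_\lambda$ contains an integer point.

Binary forms without a common factor generate an ideal that contains nonzero integer multiples of a power of $p$ and of a power of $q$. So the gcd of their values at any coprime pair divides a computable positive integer. Let $M_0$ be such an integer for both families $(D_j)$ and $(E_i)$, and put $M=M_0^2$.

Admissibility forces $F(p,q)\mid M_0$. Once the value $F(p,q)$ is given, admissibility depends only on $p,q$ modulo $M$. The admissible pairs thus form a computable finite union of *classes*
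$$\{(p,q)\text{ coprime}:\ F(p,q)=c,\ \ (p,q)\equiv(p_0,q_0)\bmod M\}, \tag{2}$$
where $c\mid M_0$ and $\gcd(p_0,q_0,M)=1$.

**Step 2: constant $F$.** Now $D_1,\dots,D_s$ have no common zero on the unit circle. So we can compute $C$ with $|D_j|\le C\max_{i\le s}|D_i|$ on $\mathbb R^2$ for all $j$. By Cramer's rule, $W_\lambda$ contains a point $z^*$ with all coordinates at most $C$, for every regular $\lambda$.

Let $\Omega$ be the set of regular real $\lambda$ for which $\ker A(\lambda)$ contains a strictly positive vector. It is open, and we can decide whether it is empty [24].

If $\Omega$ is empty, every solution $z$ at a regular $\lambda$ has a coordinate at most $C$, since otherwise $z-z^*$ would be strictly positive. This gives finitely many subproblems. If there are no admissible pairs, no regular $\lambda$ gives a solution.

In the remaining case we claim that the answer is yes. With $c=F$, each class (2) contains a coprime pair $x$, by the Chinese remainder theorem. For every integer vector $w$ not parallel to $x$, it also contains the pairs $x+kM\det(x,w)\,w$ for $k\in\mathbb N$, since these are unimodular images of $x$. Their directions tend to that of $w$, so the ratios $p/q$ in the class are dense in $\mathbb R$.

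Hence some admissible ratio $\lambda$ lies in $\Omega$. The kernel of $A(\lambda)$ is rational, so it contains a strictly positive integer vector. Adding a large multiple of this vector to an integer point of $W_\lambda$ gives a solution.

**Step 3: nonconstant $F$.** At an admissible pair, each irreducible factor of $F$ of positive degree takes a value dividing $M_0$. Baker's theorem [2] gives a computable bound on the integer solutions of $G(p,q)=c$, for any irreducible form $G$ of degree at least three and any $c\neq0$. So such a factor leaves a computable finite set of pairs. The same is true if $F$ has a definite quadratic factor, or two nonproportional irreducible factors, because these have no common zero on the unit circle.

There remains the case where $F$ is a constant times a power of one irreducible form $G$ of degree $d\in\{1,2\}$, with real roots. If $G=\pm q$, test $\lambda=0$ separately and use $1/\lambda$ as the coordinate from now on. The equations over $K$ found below are still added to the original system. We may therefore assume that $f(\lambda)=G(\lambda,1)$ has degree $d$.

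Subdivide the classes so that they have the form (2) with $G$ in place of $F$. Coprimality is automatic in such a class, and throughout the class
$$f(\lambda)=c/q^d. \tag{3}$$
Whether the class is empty is a linear or quadratic diophantine problem in two variables, which is classically decidable. A nonempty class has two *ends*, meaning one-sided limits of its ratios.

- If $d=1$, the class is an arithmetic progression on a line. Its ratios approach the root of $f$ from both sides.
- If $d=2$, Pell's equation provides a hyperbolic matrix in $SL_2(\mathbb Z)$ that preserves $G$. A power of it is the identity modulo $M$ and so preserves the class. Hence the ratios approach each root of $f$, from the side on which $f$ has the sign of $c$.

By (3), only finitely many ratios lie outside given one-sided neighbourhoods of the ends, and they can be listed. So fix a class and one end. *Eventually* will mean "for $\lambda$ close enough to this end". The eventual assertions about real numbers below are first order, so suitable neighbourhoods can be computed [24]. Order the field $K$ by eventual sign.

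If a system of $m$ equations with integer coefficients bounded by $H\geq1$ has a solution in $\mathbb N^n$, it has one with entries at most $n(mH)^{2m+1}$ [21]. Near our end $|p|=O(|q|)$, and $|q|\le|c/f(\lambda)|$ by (3). So we can compute an exponent $\kappa$ such that eventually it suffices to search the specialization $P_\lambda$ of the polytope
$$P=\{z\in W:\ 0\le z_i\le f^{-2\kappa}\text{ for all }i\}\subseteq K^n .$$
By Farkas' lemma over the ordered field $K$, any linear inequality valid on $P$ is eventually valid on $P_\lambda$.

If $P$ does not affinely span $W$, for instance if it is empty, some equation holds on $P$ but not on all of $W$. This gives a subproblem. Otherwise fix a vertex $z^0$, and choose vertices $z^0+u_1,\dots,z^0+u_r$ for which the determinant of $u_1,\dots,u_r$ in $L$ has the largest absolute value. By Cramer's rule,
$$\operatorname{conv}(z^0,z^0+u_1,\dots,z^0+u_r)\ \subseteq\ P\ \subseteq\ z^0+\sum_j[-1,1]\,u_j . \tag{4}$$
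Both inclusions eventually hold after specialization.

**Step 4: wide or flat.** The degree of a rational function is the degree of its numerator minus that of its denominator. The degree of a vector is the largest degree of an entry. Put
$$R=\mathbb Q[\lambda,1/f],\qquad\Lambda=\{g\in R:\deg g\le0\},$$
and let $\mathcal O$ be the ring of rational functions whose denominator is prime to $f$. Elements of $\mathcal O$ are eventually bounded.

By (3), the values of a fixed $g\in\Lambda$ on our class have a computable common denominator. If $\deg g<0$, the same is true of the numbers $g(p/q)/q$. To see this, write $g=h/f^e$ with $h$ a polynomial, so that $g(p/q)=q^{de}h(p/q)/c^e$.

**Lemma 3** *At least one of the following holds.*

*(i) $L$ has a basis $\xi_1,\dots,\xi_r$ of vectors of negative degree in $U=R^n\cap\sum_j\mathcal Ou_j$.*

*(ii) Some $y\in\Lambda^n$ that is not orthogonal to $L$ satisfies $y\cdot u_j\in\mathcal O$ for all $j$.*

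*Proof.* Since $R\cap\mathcal O=\mathbb Q[\lambda]$, the $\mathbb Q[\lambda]$-module $U$ lies in $f^{-e}\mathbb Q[\lambda]^n$ for some $e$. It contains $g_ju_j$ for suitable polynomials $g_j$ prime to $f$. So it is free of rank $r$. Column reduction [10] gives a basis $\xi_1,\dots,\xi_r$ of $U$ whose leading coefficient vectors are linearly independent. For this basis
$$\deg\sum_j\tau_j\xi_j=\max_j\,(\deg\tau_j+\deg \xi_j)\qquad\text{for all }\tau_j\in K .$$
If all $\xi_j$ have negative degree, (i) holds.

Suppose instead that $\deg \xi_1\ge0$. For $x\in L$, let $\tau(x)$ be the coefficient of $\xi_1$ in $x$. If $x\in L\cap\Lambda^n$, then $f^ex\in U$ for large $e$, so $\tau(x)\in R$. Also $\deg\tau(x)\le\deg x-\deg \xi_1\le0$. Thus $\tau$ maps $L\cap\Lambda^n$ into $\Lambda$.

The ring $\Lambda$ is the coordinate ring of the projective line with the closed point $f=0$ removed. It is therefore a Dedekind domain with fraction field $K$. The module $\Lambda^n/(L\cap\Lambda^n)$ is finitely generated and torsion free, hence projective. So $L\cap\Lambda^n$ is a direct summand of $\Lambda^n$, and $\tau$ extends to a map $x\mapsto y\cdot x$ with $y\in\Lambda^n$.

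As $L\cap\Lambda^n$ spans $L$, we have $y\cdot x=\tau(x)$ on all of $L$. Hence $y\cdot \xi_1=1$ and $y\cdot u_j=\tau(g_ju_j)/g_j\in\mathcal O$, which is (ii). ∎

A witness for either alternative can be checked, so one can be found by exhaustive search.

In case (i) there is a positive integer $B$ such that the vectors $B\xi_j(\lambda)/q$ are integral throughout the class. Eventually they form a basis of $\ker A(\lambda)$, and their coordinates in the basis $u_j(\lambda)$ are $O(1/|q|)$. By admissibility, $W_\lambda$ contains an integer point. Adding an integer combination of these vectors moves it, in these coordinates, to within $O(1/|q|)$ of the centroid of the simplex in (4). The class has pairs with arbitrarily large $|q|$ at our end. For these the new point lies in $P_\lambda$, so the answer is yes.

In case (ii), partial fractions give $g\in\Lambda$ with $y\cdot z^0-g\in\mathcal O$. By (4), the number
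$$y(\lambda)\cdot z-g(\lambda)$$
is eventually bounded on $P_\lambda$ by a computable constant. For integral $z$ and $(p,q)$ in the class, its denominator divides a computable integer. It therefore lies in a computable finite set of rationals $\rho$. Each equation $y\cdot z=g+\rho$ gives a subproblem, because $y$ is not orthogonal to $L$.

There are finitely many classes and ends, so the induction is complete. This proves Proposition 1. ∎

## 7 Conclusions

Product units are not needed to make loading unsolvable. With integer weights, four first order nodes already represent every recursively enumerable set. Consequently no computable function of the instance bounds the weights that a realizable Boolean task may require, since such a bound would permit exhaustive search. With three nodes there is an algorithm, although we make no claim about its efficiency.

Our constructions keep the number of nodes small by using many inputs, and we have not tried to minimize that number. We have also not settled the fully connected layered network with two hidden rectifiers and two rectifier outputs, or the least number of nodes that gives an unsolvable problem for rational weights.
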